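# The Error-Floor Threshold of Bethe Free Energy Detection on a Class of Memory-Two Channels

Claude

*Autonomous unpublished manuscript*

*Abstract*—The pair-wise belief propagation (BP) equations of Anguita, Chertkov, Neifeld and Vasic are exact on the uncoded partial-response channel $1-\alpha D^n$. We study how far their hard decisions remain reliable once a third tap closes loops. Let $g_0,g_1,g_2$ be the autocorrelation of a memory-two target with $|g_1|\ge2g_2>0$, and let the input be uncoded and uniform. If $7g_0>6|g_1|+10g_2$, every solution of the equations has a bit-error rate that decays exponentially in the signal-to-noise ratio, uniformly in the block length. If the strict inequality is reversed, the global minimizer of the Bethe free energy has an error floor. On $1\pm D+D^2$, every solution has one. On $(1-D)(1-\alpha D)$, $0<\alpha\le1$, where pair-wise linear-programming detection has a floor, every solution has an asymptotic loss of exactly $20\log_{10}\frac{1+\alpha^2}{1-\alpha+\alpha^2}$ dB against maximum likelihood. For targets in the class with $g_0>4g_2$, joint minimization with any fixed low-density parity-check code also has no floor.

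## I. INTRODUCTION

A partial-response (PR) channel mixes each transmitted bit with its neighbors. Maximum-likelihood (ML) detection resolves this interference on a trellis, and its bit-error rate (BER) falls exponentially with the signal-to-noise ratio (SNR) [2]. The likelihood can also be written as a product of pair-wise factors [3], which suggests a parallel detector with one scalar message per directed edge.

Anguita *et al.* [1] derived such a detector, joined to a low-density parity-check (LDPC) decoder, by minimizing the Bethe free energy. Its channel part is exact for the targets $1-\alpha D^n$, and longer targets were left for further work. Later studies improved BP on such targets by inflating the noise variance [4] or by training its weights [5]. Schmid, Brenk and Schmalen [6] distinguish three possible causes of poor performance: failure to converge, convergence to a poor solution, and inaccuracy of the Bethe approximation itself. They investigate these numerically.

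The closest rigorous work is that of Taghavi and Siegel [7]. They analyze the linear program (LP) obtained by dropping the entropy from the free energy, and show that it has an error floor on many channels. Their criterion applies, for example, to the Proakis B channel $(1+D)^2$. Exactness results for the Bethe minimizer such as [8] rest on tightness of this LP. In another direction, Weiss [9] proved that BP makes optimal hard decisions on a binary graph with a single loop. The graphs considered here have one loop per symbol and a non-tight LP.

We show that the LP does not determine the hard decisions. Where the LP leaves a bit at $1/2$, the belief may differ from $1/2$ by an exponentially small amount, and the sign of this difference can be analyzed.

Write $g_k=\sum_jh_jh_{j+k}$. We consider the targets $h_0+h_1D+h_2D^2$ with
$$|g_1|\ge2g_2>0.\tag{1}$$
Equivalently, the outer taps have the same sign and $|h_1|$ is at least the harmonic mean of their magnitudes. For uncoded uniform inputs, no solution of the BP equations has a floor if
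$$7g_0>6|g_1|+10g_2,\tag{2}$$
while the Bethe minimizer has a floor under the opposite strict inequality. For $1+\gamma D+D^2$ with $\gamma\ge1$, the transition is at $\gamma=(6+2\sqrt2)/7\approx1.261$. At $\gamma=1$ no method of solving the equations avoids the floor. At $\gamma=2$ every method that solves them avoids it, and every such method loses 6.02 dB asymptotically. These statements concern solutions; we do not claim that the parallel iteration of [1] converges.

Section II sets up the equations and bounds their messages. Section III proves the absence of a floor, first without and then with a code. Section IV constructs the input patterns that give the lower bounds, and Section V concludes.

## II. PRELIMINARIES ON THE PAIR-WISE MODEL

### A. The channel and its BP equations

The receiver observes $y=Hx+\xi$. Here $x\in\{\pm1\}^N$, $H$ is the $(N+L)\times N$ convolution matrix of a target of memory $L$, and $\xi$ is white Gaussian noise of variance $1/\beta$. The SNR is $g_0\beta$.

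For the analysis, write a candidate word as $(x_is_i)$, so that $s_i=+1$ means that bit $i$ is correct. Its likelihood is proportional to $\exp\beta(\sum_iu_is_i+\sum_{i<j}J_{ij}s_is_j)$, where
$$J_{ij}=-g_{|i-j|}x_ix_j,\qquad u_i=g_0-\sum_{j\ne i}J_{ij}+z_i,\qquad z_i=x_i(H^T\xi)_i .\tag{3}$$
An edge is *attractive* if $J_{ij}>0$ and *repulsive* if $J_{ij}<0$. Its sign is denoted by $e_{ij}$.

Without parity checks, the BP equations for the messages $\zeta_{ji}$ from $j$ to $i$ are
$$\lambda_i=u_i+\sum_j\zeta_{ji},\qquad \tanh\beta\zeta_{ji}=\tanh\beta J_{ij}\,\tanh\beta(\lambda_j-\zeta_{ij}).\tag{4}$$
These are (28)–(29) of [1], with each channel message computed from the field at the opposite end of its edge. Their solutions are the interior stationary points of the Bethe free energy, and every minimizer is a solution [10]. Always $|\zeta_{ji}|\le|J_{ij}|$.

The belief of bit $i$ has mean $m_i=\tanh\beta\lambda_i$, and we decide by its sign. (The readout (35) in [1] omits the channel messages; we use the full belief.) A *BP detector* is any rule that selects a solution of (4) and decides in this way. A *Bethe detector* selects a global minimizer.

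Except in Section III-B, $x$ is uniform. A detector has a *floor* if its BER $P_b$ exceeds a positive constant for all sufficiently large $N$ and $\beta$.

### B. Messages as functions of the beliefs

Put $T=e^{2\beta}$, and fix an edge with $J=J_{ij}$, $\zeta=\zeta_{ji}$ and $\eta=\lambda_j-\zeta_{ij}$. The pair belief $p_{s_is_j}$ satisfies $p(s_j|s_i)=e^{\beta s_j(\eta+Js_i)}/C_{s_i}$, where $C_\pm=2\cosh\beta(\eta\pm J)$ and $T^\zeta=C_+/C_-$. Therefore
$$p_{-+}T^J+p_{--}T^{-J}=\tfrac{1-m_i}2T^{\zeta},\qquad p_{+-}T^J+p_{++}T^{-J}=\tfrac{1+m_i}2T^{-\zeta}.$$
Subtracting gives
$$(1-m_i)T^\zeta-(1+m_i)T^{-\zeta}=(m_j-m_i)T^J-(m_j+m_i)T^{-J}.\tag{5}$$
The idea of eliminating pair beliefs in favor of node beliefs is due to Welling and Teh [11]. Equation (5) is invariant under negating $(J,m_j)$, and under negating $(\zeta,m_i,m_j)$.

For large $\beta$ we have four estimates.

- **(E1)** If $e_{ij}m_j-m_i\ge T^{-t}$ and $t\le\frac32|J|$, then $\zeta_{ji}\ge|J|-t-O(1/\beta)$.
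- **(E2)** If $\max(m_i,-e_{ij}m_j)\le\theta T^{-t}$, with $\theta>0$ and $t\le|J|$, then $\zeta_{ji}\ge-(|J|-t)-\theta/(2\beta)$.
- **(E3)** If $J>0$, then $\zeta_{ij}+\zeta_{ji}$ lies between $0$ and $(\lambda_i+\lambda_j)/2$.
- **(E4)** If $J>0$, then $\zeta_{ij}+\zeta_{ji}$ lies between $0$ and $\lambda_i$, up to $O(1/\beta)$.

In proving them we may take $J>0$. For (E1), equation (5) gives $2T^\zeta\ge T^{J-t}-2T^{-J}\ge\frac12T^{J-t}$.

For (E2), rewrite (5) as
$$\sinh2\beta\zeta=m_j\sinh2\beta J-m_i(\cosh2\beta J-\cosh2\beta\zeta).$$
The last bracket lies in $[0,T^J/2]$, so $\sinh(-2\beta\zeta)\le\theta T^{J-t}$. Now use $\sinh^{-1}(\theta X)\le\ln X+\theta$ for $X\ge1$.

For (E3), write $\zeta=f(\eta)$. Both $f(\eta)$ and $\eta-f(\eta)$ are odd and increasing. Hence $\zeta_{ij}+\zeta_{ji}$ and $\lambda_i+\lambda_j-2(\zeta_{ij}+\zeta_{ji})$ both have the sign of the sum of the two fields $\eta$ on the edge.

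For (E4), use $\zeta_{ij}=f(\lambda_i-\zeta_{ji})$, together with $0\le f'\le1$ and $|f(\eta)-\eta|\le(\ln2)/(2\beta)$ for $|\eta|\le J$.

### C. High-SNR limits

The *level* of bit $i$ is $a_i=-\log_Tm_i$ if $m_i>0$, and $a_i=\infty$ otherwise.

Consider a sequence of solutions with $\beta\to\infty$. Suppose that on a fixed finite window the input pattern is fixed, the noise converges, and all $m_i\ge0$. Along a subsequence, the messages, fields and levels in the window converge, the levels in $[0,\infty]$. By (E1), (E2) and their negated forms, the limits satisfy
$$\zeta_{ji}=-(|J_{ij}|-\min(a_i,a_j))^+\quad\text{on repulsive edges},\tag{6}$$
$$-(J_{ij}-a_i)^+\le\zeta_{ji}\le(J_{ij}-a_j)^+\quad\text{on attractive edges}.\tag{7}$$
In (7), equality holds on the left if $a_i<a_j$ and on the right if $a_j<a_i$. Moreover $\lambda_i\ge0$, with equality if $a_i>0$, and (E3) and (E4) hold without error terms.

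Suppose these relations contradict the first equation in (4). Then, for all large $\beta$ and all noise in a fixed neighborhood of its limit, every solution errs somewhere in the window. This holds whatever $N$ is and whatever happens outside the window. If the limiting noise is zero, the event has probability bounded away from zero, and averaging over the position of the window gives a floor.

For minimizers there is one more relation. The Bethe free energy divided by $\beta$ equals $-\sum u_im_i-\sum J_{ij}\langle s_is_j\rangle$, up to $O(1/\beta)$ per node and factor. Given the means, the largest value of $e_{ij}\langle s_is_j\rangle$ is $1-|m_i-e_{ij}m_j|$. Thus no feasible change of finitely many coordinates of a limit of minimizers can lower the LP objective
$$\mathcal E(m)=-\sum_iu_im_i+\sum_{i<j}|J_{ij}|\,|m_i-e_{ij}m_j|.\tag{8}$$

## III. BELIEF PROPAGATION WITHOUT AN ERROR FLOOR

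### A. All solutions on a memory-two channel

Assume (1), and put $b=|g_1|$ and $c=g_2$. Replacing $h(D)$ by $h(-D)$ and $x_i$ by $(-1)^ix_i$ if necessary, we take $g_1=-b$. Then $J_{i,i+1}=bx_ix_{i+1}$ and $J_{i,i+2}=-cx_ix_{i+2}$. Nonnegativity of the power spectrum at frequencies $0$ and $\pi/3$ gives
$$g_0\ge2b-2c,\qquad g_0\ge b+c.\tag{9}$$
Define
$$A=b+2c-g_0,\qquad B=(2b+2c-g_0)/4 .$$
Condition (2), which we assume in this subsection, says that $g_0>2A+2B$.

Fix $a\in(0,c]$, to be chosen below, and put $\bar a_j=\min(a_j,a)$ and $\varepsilon=(\ln\beta)/\beta$. Implied constants depend only on the target and on $a$.

In terms of the *deficits* $\delta_{ji}=J_{ij}-\zeta_{ji}$, the first equation in (4) reads
$$g_0+z_i=\lambda_i+\sum_j\delta_{ji}.\tag{10}$$
Extend $x$ outside the block by independent uniform symbols, with $m_j=1$ and $\delta_{ji}=0$ there. This preserves (5) and (10).

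*1) A cluster of unreliable bits.* Suppose that some solution has $m_{i_0}\le0$. Let $K=\lceil\beta^2\rceil$, $I=[i_0-K,i_0+K]$ and $\mu_0=\beta^{-6}T^{-a}$. By the pigeonhole principle, there is $\mu\in\{0,\mu_0,\dots,(2K+1)\mu_0\}$ such that no $m_j$ with $j\in I$ lies in $(\mu,\mu+\mu_0]$. Note that $\mu\le\beta^{-3}T^{-a}$.

Let $S$ be the component of $i_0$ in $\{i\in I:m_i\le\mu\}$, where bits at distance at most three are linked. A *run* is a maximal interval of $S$ on which $x$ is constant. Let $r$ be the number of runs.

For now, assume that all bits within distance three of $S$ lie in $I$. Every such bit $j\notin S$ then satisfies
$$m_j-\mu\ge\beta^{-6}T^{-\bar a_j}.\tag{11}$$

*2) The balance of the cluster.* To each edge directed into $i\in S$, assign the *charge* $\chi_{ji}=e_{ij}\bar a_j$, with two exceptions:

- An attractive lag-one edge inside $S$ has charge $b$ in each direction.
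- An attractive lag-two edge inside $S$ has charge $a$ into the endpoint whose symbol equals the symbol between the endpoints, and $2c-a$ into the other endpoint.

For an attractive edge from $j\notin S$ to $i\in S$, define the slack $\rho_{ji}=\bar a_j-\delta_{ji}$. By (11) and (E1), $\rho_{ji}\ge-O(\varepsilon)$. Set $\rho_{ji}=0$ on all other edges. We claim that
$$\sum_{i\in S}\Big(g_0+z_i-\sum_j\chi_{ji}\Big)+\sum\rho_{ji}\le O(r\varepsilon).\tag{12}$$

To see this, sum (10) over $S$. Only $O(r)$ of the edges involved do not lie within a run. On a repulsive edge, (E2) gives $\delta_{ji}\le\chi_{ji}+O(1/\beta)$. The error improves to $O(\beta^{-4})$ if both ends are in $S$.

It remains to treat the attractive edges inside $S$, whose two charges add up to $2J_{ij}$. Put $n_i=(-\lambda_i)^+$, so that $\lambda_i\le-n_i+O(\beta^{-4})$ on $S$. By (E3), the two deficits add up to at most $2J_{ij}+(n_i+n_j)/2$. We use this bound for lag-one edges, and for lag-two edges whose middle bit is outside $S$. A bit has at most one such edge on each side, so $\sum_S\lambda_i$ absorbs the extra terms.

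Each remaining attractive edge spans a repulsive lag-one edge $(p,p+1)$ inside $S$ and shares an endpoint with it. At most two edges span a given $(p,p+1)$. There are two cases.

- If $\lambda_p,\lambda_{p+1}\ge-1/\beta$, then (E4) bounds the total deficit of each spanning edge by $2c+O(1/\beta)$.
- Otherwise $-m_p-m_{p+1}\ge\frac12$. By (E1), both deficits on $(p,p+1)$ are at most $-2b+O(1/\beta)$. They fall short of their charges by $4b-2a\ge4c$ in total, up to $O(1/\beta)$. The spanning edges exceed their charges by at most $4c$ in total.

Since $|S|=O(\beta^2)$, this proves (12).

*3) The charges of a run.* Let a run of length $\ell\ge2$ end at $p$. The charges from $p+1$ into $p$ and $p-1$ cancel, and the charge from $p+2$ is at most $2c-a$. The other end is alike. The run therefore receives at most
$$2b(\ell-1)-2a(\ell-2)+2(2c-a).$$

Now take a run of length one, and label its position $0$. Call its right side *critical* if $x_0=x_1=-x_2$ and $m_1<\frac12$, and likewise its left side. A critical right side contributes $\bar a_1+\bar a_2\le2a$. A noncritical one contributes at most $2c-a$ if $x_1=-x_0$, and at most $a+O(1/\beta)$ otherwise. Unless both sides are critical, the total charge is thus at most $\max(2c+a,4c-2a)+O(1/\beta)$.

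*4) Two critical sides.* In this case we also use the equations at $\pm1$. These bits are outside $S$, and $0<\lambda_{\pm1}\le O(1/\beta)$. Up to $O(1/\beta)$, (E2) and (E4) give
$$\delta_{01}\le2b-\bar a_1+\rho_{10},\qquad\delta_{31}\le2c-\bar a_1+\rho_{13},$$
$$\delta_{21}\le-\min(\bar a_1,\bar a_2),\qquad\delta_{-1,1}\le-\min(\bar a_1,\bar a_{-1}).$$
The bound on $\delta_{31}$ is immediate if the edge is repulsive. If it is attractive, use (E4) when $3\in S$, and use (E2) with $m_3>0$ when $3\notin S$.

By symmetry, suppose $\bar a_1\le\bar a_{-1}$. Insert these bounds and their mirror images in (10), and use $\min(\bar a_{\pm1},\bar a_{\pm2})\ge\bar a_{\pm1}-(a-\bar a_{\pm2})$. Up to $O(1/\beta)$,
$$4\bar a_1\le4B+(a-\bar a_2)-z_1+\rho_{10}+\rho_{13},$$
$$3\bar a_{-1}+\bar a_1\le4B+(a-\bar a_{-2})-z_{-1}+\rho_{-1,0}+\rho_{-1,-3}.$$
Add these with weights $\frac16$ and $\frac13$. The total charge $\bar a_1+\bar a_{-1}+\bar a_2+\bar a_{-2}$ is then at most
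$$2a+2B-\tfrac16z_1-\tfrac13z_{-1},$$
plus the four slacks and $O(\varepsilon)$. Bit $0$ is the center of exactly three equal symbols, so no other run uses these slacks.

*5) The probability of error.* Substitution in (12) yields
$$\sum_{\text{runs }R}(M_R+Z_R)\le O(r\varepsilon),\tag{13}$$
with the following margins and noise terms.

| Run | $M_R$ | $Z_R$ | $V_R=\beta\operatorname{Var}Z_R$ |
|---|---|---|---|
| length $\ell\ge2$ | $2(a-A)+(\ell-2)(g_0-2b+2a)$ | $\sum_Rz_i$ | $2(g_0-b)+(\ell-2)(g_0-2b+2c)$ |
| length 1, two critical sides | $g_0-2a-2B$ | $z_0+\frac16z_{\pm1}+\frac13z_{\mp1}$ | $\frac{41}{36}g_0-b+\frac c9$ |
| length 1, otherwise | $g_0-\max(2c+a,4c-2a)$ | $z_0$ | $g_0$ |

If $S$ comes within distance three of the complement of $I$, our estimates may fail on $O(1)$ edges. Using the last row for any affected run of length one, this adds $O(1)$ to (13). Except with probability $2e^{-K/8}$, however, $x$ changes sign at least $K/4$ times in each half of $I$. At most three changes separate consecutive runs, so then $r\ge K/12-O(1)$ and (13) still holds.

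We now choose $a$.

- If $g_0>4c$, take $a=c$. By (9), $g_0>b+c$ and $3g_0>2b+6c$, so all margins are positive. In the first row, $M_R$ and $V_R$ have the same slope in $\ell$.
- If $g_0\le4c$, then (9) gives $b\le3c$, and (2) gives $g_0>b+c$. Hence $0\le A<c$. Take $a$ slightly above $A$. The margins and their slope are positive by (2) and the relations
$$g_0-2b+2A=4c-g_0\ge0,\qquad g_0-4c+2A=2b-g_0\ge0,$$
$$g_0-2c-A=2g_0-b-4c>0.$$

In both cases $\inf_RM_R>0$ and $d^2:=\inf_RM_R^2/V_R>0$.

By (13), some run has $Z_R\le-M_R+O(\varepsilon)$. Given $x$, there are $O(K^2)$ candidates for the run and its noise term, and each noise term is a centered Gaussian. A union bound completes the derivation.

**Theorem 1.** *Under (1) and (2), every BP detector for uncoded uniform inputs satisfies $P_b\le\beta^{C}e^{-\beta d^2/2}$ for all $N$ and all $\beta\ge\beta_0$. The constants $d>0$, $C$ and $\beta_0$ depend only on the target.*

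### B. Joint minimization with an LDPC code

We now allow any memory length. Fix $N$, a parity-check matrix and a transmitted codeword $x$, and minimize the Bethe free energy of the joint graph of [1]. For $a\ge0$, define
$$M_a(S)=g_0|S|-2\sum_{\{i,j\}\subset S}\max(J_{ij},-a)-\sum_{j\notin S}\max_{0\le t\le a}\sum_{i\in S}e_{ij}\min(|J_{ij}|,t).\tag{14}$$
The quantity $M_0(S)$ is the one whose negativity makes the LP fail in [7].

Assume that, for some $a$, we have $M_a(S)>0$ for every nonempty $S$. Suppose, for a contradiction, that there are minimizers with some $m_i\le0$ while $\beta\to\infty$ and $z\to0$. We pass to subsequences as needed.

*1) No bit is confidently wrong.* This step adapts the persistency argument of [13]. The limit $m$ minimizes (8) over the fundamental polytope [12]. With $f_i=(1-m_i)/2$, the constraints of that polytope are
$$\sum_{i\in V}(1-f_i)+\sum_{i\notin V}f_i\ge1,$$
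where $i$ ranges over a check and $V$ is an odd subset of it.

The vector $m^+$, which has $f_i$ replaced by $\min(f_i,\frac12)$, is also feasible. This is immediate for $|V|\ge3$, and follows from subadditivity for $|V|=1$. Put $n=m^+-m$ and $S_t=\{i:n_i>t\}$. Comparing edge by edge,
$$\mathcal E(m)-\mathcal E(m^+)\ge\sum_iu_in_i+\sum_{i<j}J_{ij}|n_i-n_j|=\int_0^1\|H(x\mathbf 1_{S_t})\|^2\,dt.$$
Since $H$ is injective, $n=0$.

*2) The minimizer solves the BP equations.* For large $\beta$, no bit has $m_i=-1$. Treat the bits with $m_i=1$ as known. No check contains exactly one unknown bit, so the uniform beliefs on the remaining allowed configurations are consistent.

Suppose the minimizer gave one of these configurations zero belief. Mixing in the uniform beliefs with a small weight $\kappa$ would gain entropy of order $\kappa\ln(1/\kappa)$ at a cost of $O(\kappa)$. Hence the minimizer is an interior stationary point of the reduced problem.

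By [10], equation (4) then holds with a term $\lambda_i-\eta_i$ added to $u_i$ for each check on bit $i$. The belief of that check is proportional to $\exp(\beta\sum_k\eta_ks_k)$ on the words with $\prod_ks_k=1$.

*3) The checks do no harm.* Let $S\ne\emptyset$ consist of the bits whose limiting level exceeds $a$. By step 1, $m_i\to0$ and $\lambda_i\to0$ on $S$. For each check meeting $S$, we show that its fields $\eta_i$, summed over its bits in $S$, are at most $o(1)$. Call bit $k$ *discordant* if $s_k\eta_k<0$, and note that flipping two bits preserves parity.

Suppose some $\eta_k\to0$. Flipping jointly with $k$ shows that any bit with a nonzero limiting field is discordant with probability $o(1)$. Such a bit is not in $S$, so the sum tends to zero.

Otherwise, two bits are simultaneously discordant with probability $o(1)$. Each bit of $S$ is discordant with probability $\frac12+o(1)$, so the check contains at most two of them. If their fields are all negative, we are done. If there are two, $i$ and $k$, with fields of opposite signs, then $T^{\eta_i+\eta_k}=p_{++}/p_{--}\to1$, and we are again done.

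The fields cannot all be positive. For $i\in S$ and $j\notin S$ in the check, $m_j>m_i$ and $p_{-+}=T^{\eta_j-\eta_i}p_{+-}$ imply $\eta_j>\eta_i$. All fields of the check would then have positive limits, forcing $m_i\to1$.

*4) The balance.* In the limit, (E1) and (E2) give $\delta_{ji}\le e_{ij}\min(|J_{ij}|,a_j)$ on edges entering $S$. By (E2) and (E4), the two deficits on an edge inside $S$ total at most $2\max(J_{ij},-a)$. Summing the equations over $S$ gives $0\ge M_a(S)$, a contradiction.

All decisions are therefore correct when $\beta$ is large and $z$ lies in a fixed neighborhood of zero.

For a target satisfying (1) and $g_0>4c$, take $a=c$. Then (14) is the minimum of $g_0|S|-\sum\chi_{ji}$ over the levels outside $S$. By step 3 of Section III-A, each run contributes at least $\min(2(g_0-b-c),\,g_0-4c)>0$.

**Theorem 2.** *Fix a target, a parity-check matrix and a codeword. If for some $a\ge0$ we have $M_a(S)>0$ for all nonempty $S$, then the word-error probability of the joint Bethe minimizer decays exponentially in $\beta$, with constants that may depend on the code. Under (1) and $g_0>4g_2$, this holds for every parity-check matrix and every codeword.*

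*Example:* Send the all-plus word over $(1-D)^2$, with $N\ge5$ and all checks of degree at least two. At zero noise, $\mathcal E(\mathbf 0)-\mathcal E(\mathbf 1)=8-2N<0$. As the SNR grows, the joint LP fails with probability tending to one, while the Bethe minimizer succeeds with probability tending to one.

## IV. LOWER BOUNDS ON THE BIT-ERROR RATE

We return to uncoded inputs and to the notation of Section III-A. Each example assumes $m_i\ge0$ throughout a window and derives a contradiction in the limit of Section II-C. The $O(1)$ terms are independent of the window length.

### A. Targets below the threshold

Assume (1) and $g_0<2A+2B$. Together with (9), this gives
$$b<3c,\qquad g_0<4c,\qquad0<B<A\le c,\qquad2(A-B)\le4c-g_0.\tag{15}$$
Choose $t\in(B,A)$ with $2t+2B>g_0$. On $|i|\le2\ell+2$, take zero noise and the pattern
$$\cdots++--+++--++\cdots$$
with the triple centered at $0$. Then $u_0=-4B$, $u_{\pm1}=g_0$, and $u_i=b-A$ for $2\le|i|\le2\ell$.

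Every bit with $|i|\ge2$ has exactly one repulsive edge, of strength $b$. The attractive edges among the bits $i\ge2$ form a ladder, with rails $(i,i+2)$ and rungs $(2k,2k+1)$.

*1) The central beliefs tend to one half.* Consider a limit of minimizers, and let $U$ be a connected component of $\{|i|\le2\ell:m_i>0\}$. Lowering $m$ uniformly on $U$ changes (8) at a rate to which each bit with $|i|\ge2$ contributes at most $-A$.

If $0\in U$, the bits of $U\cap\{0,\pm1\}$ contribute at most $3g_0-4b-4c<0$ in total. If $0\notin U$, each contributes at most $g_0-2b-c<0$. A correction of $O(1)$ arises only if $U$ has a neighbor beyond $\pm2\ell$.

The rate must be nonnegative, so $U$ lies at an end of the window and has $O(1)$ bits. For large $\ell$, we thus have $m_i=\lambda_i=0$ on $|i|\le\ell+2$. By (E4), the two messages on each attractive edge there cancel.

*2) The levels near the center.* Put $t_0=\min(t,a_0,a_{\pm2},a_{\pm3})$ and $t_1=\min(B,t_0)$. If $a_1<t_1$, then (6) and (7) at bit $1$ give $0\le g_0-2b-2c+4a_1<0$. Hence $a_1\ge t_1$, and likewise $a_{-1}\ge t_1$.

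We next show that $a_2,a_3>t_0$. Otherwise, let $U$ be the component of $\{2\le i\le\ell:a_i\le t_0\}$ in the ladder that meets $\{2,3\}$, and sum (4) over $U$.

The field and the repulsive message of each bit total at most $t_0-A\le t-A<0$. A ladder edge entering $U$ from within $[2,\ell]$ contributes at most $-(J_{ij}-t_0)$. If $U$ meets $\{\ell-1,\ell\}$, it has at least $\ell/2-1$ bits and the sum is negative for large $\ell$. If it does not, only $\zeta_{02}$ and $\zeta_{13}$ remain to be offset.

- If $2\in U$, the edge where the even rail leaves $U$ offsets $\zeta_{02}\le c-t_0$.
- If $3\in U$ and $2\notin U$, the rung offsets $\zeta_{13}\le c\le b-t_0$.
- If both are in $U$, then $\zeta_{12}+\zeta_{13}\le c-b$. This exceeds the bound already used for $\zeta_{12}$ by $c-t_0$, which the odd rail offsets.

The sum is negative in every case, a contradiction. By symmetry, $a_{-2},a_{-3}>t_0$ as well.

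*3) The equation at the center.* If $t_0=t$, it gives $0\le g_0-2B-2t<0$. Otherwise $a_0=t_0<a_{\pm2}$, so both lag-two messages into bit $0$ equal $-(c-t_0)$. The equation then gives
$$0\le g_0-4c+2(t_0-t_1),$$
which contradicts (15) because $t_0-t_1<A-B$.

**Theorem 3.** *Under (1) and $7g_0<6|g_1|+10g_2$, every Bethe detector for uncoded uniform inputs has an error floor.*

### B. The targets $1\pm D+D^2$

Here $(g_0,b,c)=(3,2,1)$, and we do not assume minimality. Take zero noise and $n$ periods of the pattern $-+++-$. Label a period by $-2,\dots,2$, so that its fields are $1,3,-3,3,1$.

By (6), its three repulsive edges carry the messages $-w_+$, $-w_-$ and $-v$ in both directions, where
$$w_\pm=(2-\min(a_{\pm1},a_{\pm2}))^+,\qquad v=(1-\min(a_1,a_{-1}))^+.$$
The attractive edges other than $(0,\pm2)$ form the path $\dots,-1,0,1,3,2,4,5,\dots$. By (E3), their messages total at most $\sum\lambda_i$. Summing (4) therefore gives
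$$0\le O(1)+\sum_{\text{periods}}P,\qquad P=5-2(w_++w_-+v)+X,\tag{16}$$
where $X\le4$ is the sum of the four messages on the edges $(0,\pm2)$.

Suppose $\lambda_0>0$, so that $a_0=0$. If $a_1>0$, then $\zeta_{01}=2$ and $0=\lambda_1\ge3+2-4$, which is impossible. Thus $a_1=0$, and likewise $a_{-1}=0$. It follows that $P\le5-10+4=-1$.

Suppose instead that $\lambda_0=0$. Then $X=0$ by (E4), and the equation at bit $0$ requires $q_++q_-\ge3$, where
$$q_\pm=(2-a_{\pm1})^++(1-a_{\pm2})^+\le\min(w_\pm,1+v)+(w_\pm-1)^+.$$
If one of $w_\pm$ is at most $1$, this gives $w_++w_-+v\ge3$. Otherwise $q_\pm\le(3w_\pm-1+v)/2$, which gives $w_++w_-+v\ge8/3$.

In all cases $P\le-\frac13$, contradicting (16) for large $n$.

**Theorem 4.** *On $1\pm D+D^2$ with uncoded uniform inputs, every BP detector has an error floor, whichever solution it selects.*

### C. The targets $(1-D)(1-\alpha D)$

Let $0<\alpha\le1$. Then $c=\alpha$, $b=(1+\alpha)^2\ge4c$ and $g_0=2b-2c$. A long constant input block $S$ has $M_0(S)<0$, so the LP has a floor [7].

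Theorem 1 applies with $a=c$. The three rows of the table give
$$(M_R,V_R)=(2b-6c,\ 2b-4c),\quad\Big(2b-6c,\ \frac{23b-39c}{18}\Big),\quad(2b-5c,\ 2b-2c).$$
For $b\ge4c$ the first has the smallest ratio $M_R^2/V_R$. Hence
$$d^2=\frac{2(b-3c)^2}{b-2c}=\frac{2(1-\alpha+\alpha^2)^2}{1+\alpha^2}.\tag{17}$$

We show that no solution does better. Take $x_{-1}=x_0=+1$, flanked on each side by $\ell$ minus signs and then two plus signs. Fix $0<\nu<c/2$, and let the noise near the window tend to
$$-\tau H\mathbf 1_{\{-1,0\}},\qquad\tau=\frac{b-3c+2\nu}{b-2c}<1 .$$
Then $z_1=-\tau(b-c)$ and $z_2=\tau c$. Also
$$u_{-1}=u_0=u_1+u_2=b-c-2\nu,\qquad u_2<0,\qquad u_i=0\quad(3\le i\le\ell-2).$$

First, $a_1\le c$. Otherwise, let $[1,q]$ be the longest initial interval of $[1,\ell]$ whose levels exceed $c$. There $\lambda_i=0$. By (6), (7) and (E4), its total deficit is at most its total charge with $a=c$. If $q\ge2$, summing (10) gives
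$$0\ge2b-6c+z_1+z_2=b-3c-2\nu>0.$$
If $q=1$, it gives $0\ge g_0-2c+z_1>0$.

Second, $a_2\ge c-\nu$. Otherwise, let $U$ be the maximal interval in $[1,\ell-2]$ that contains $2$ and has levels at most $a_2$. By (E3), the fields on $U$ and the messages into its bits have a nonnegative sum, even after the messages on internal attractive edges are removed.

If $U$ reaches $\ell-2$, its internal repulsive edges contribute at most $-2\nu(\ell-5)$, which is impossible for large $\ell$. If it does not, the two entering lag-one edges contribute at most $-2(b-c)$. The attractive lag-two edges contribute at most $2c$, and the fields less than $b-c$. The total is below $3c-b<0$, again a contradiction.

The same two bounds hold on the left. Sum (4) over $\{-1,0\}$ and remove the internal edge by (E3). The result must be nonnegative, but the right-hand side of the pattern contributes
$$u_0+\zeta_{10}+\zeta_{1,-1}+\zeta_{20}\le(b-c-2\nu)-(b-a_1)+(c-a_1)+\nu=-\nu,$$
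and the left-hand side is also at most $-\nu$.

Every solution therefore errs in the window when $\beta$ is large and the noise is near the chosen vector. That event has probability at least a constant times $\exp(-\beta\tau^2(2b-4c)/2)$. As $\nu\to0$, the quantity $\tau^2(2b-4c)$ tends to (17).

For ML detection the corresponding exponent is the squared minimum distance [2], which equals $2(1+\alpha^2)$. Indeed, applying $1-D$ to a nonzero ternary error sequence gives a nonzero integer sequence $w$ with zero sum, and
$$\|(1-\alpha D)w\|^2=(1-\alpha)^2\|w\|^2+\alpha\|(1-D)w\|^2\ge2(1-\alpha)^2+4\alpha .$$
Two equal adjacent errors attain this bound.

**Theorem 5.** *Let $h(D)=(1-D)(1-\alpha D)$ or $(1+D)(1+\alpha D)$, with $0<\alpha\le1$ and uncoded uniform inputs. For every BP detector,*
$$\lim_{N,\beta\to\infty}-\frac2\beta\ln P_b=\frac{2(1-\alpha+\alpha^2)^2}{1+\alpha^2}.$$
*The asymptotic SNR loss against ML detection is $20\log_{10}\frac{1+\alpha^2}{1-\alpha+\alpha^2}$ dB.*

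The loss vanishes as $\alpha\to0$, where the target becomes the Dicode channel simulated in [1]. It reaches 6.02 dB on the Proakis B channel.

## V. CONCLUSIONS

Within the class (1), the line $7g_0=6|g_1|+10g_2$ separates the targets on which uncoded Bethe detection has a floor from those on which it has none. The reliable side includes targets on which the pair-wise LP fails. There, any method that reaches a stationary point, as the procedure of [14] is designed to do, has no floor in exact arithmetic. On $1\pm D+D^2$, removing the floor requires changing the equations or the decision rule. The same is true of recovering the 6.02 dB lost on $(1\pm D)^2$.

We have not treated the threshold line itself or the range $|g_1|<2g_2$. For longer memory and for coded transmission, Theorem 2 gives only a sufficient condition at fixed block length.
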